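\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Note}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A short proof of exponential consensus on undirected graphs with a persistently excited spanning tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roy Chowdhury and Sukumar showed that single integrators on a time-varying undirected graph reach consensus exponentially when a spanning tree is persistently exciting. This article gives an elementary two-step proof. The sum of the pairwise distances between agents decreases at least as fast as the agents move, and a covering argument on the real line turns this into a contraction. The weights need only be nonnegative and locally integrable, with each tree edge accumulating weight at least $\mu>0$ on every window of length $T$. No upper bound on any weight is used. For $n$ agents and gain $k>0$, each window removes at least the fraction $8k\mu/(n^2(1+2k\mu))$ of the sum. In the worst case over networks, this fraction is optimal up to a factor of six. The original spectral rate, which also requires an upper bound on the integrated weights, is recovered separately.
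\end{abstract}

\section{Introduction}
Consensus is a basic task in the coordination of multi-agent systems: each agent moves toward its neighbors, and all should approach a common value. When links fade or drop out, the network may be disconnected at every instant. Convergence must then come from the communication accumulated over time.

The simplest model is $\dot z=-g^2(t)z$, which is exponentially stable when $g$ is persistently exciting. Roy Chowdhury and Sukumar~\cite{RS} extended this to undirected networks with edge weights $g_e^2(t)$. Their main theorem asserts exponential consensus when the edges of one spanning tree are persistently exciting. The proof passes to edge coordinates, eliminates the cycle edges, diagonalizes the edge Laplacian of the tree, and invokes the invariance of uniform complete observability under output injection~\cite{SB}. The last step uses an upper bound on the integrated weights of all edges, although the theorem assumes nothing about the cycle edges.

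Several other routes are known. Moreau~\cite{Mor} treats directed graphs with bounded weights by estimating the extreme states. Anderson, Shi and Trumpf~\cite{AST} use observability theory, and the authors of~\cite{RSML,BF} construct strict Lyapunov functions. Bonnet-Weill and Sigalotti~\cite{BS} observe that a trajectory whose variance does not decrease must be stationary. They deduce exponential decay by weak-$*$ compactness, for bounded weights and without an explicit rate.

Hendrickx and Tsitsiklis~\cite{HT} allow unbounded weights. They sort the states, show that suitable partial sums are monotone, and deduce that $w_{ij}|x_i-x_j|$ is integrable in time. This gives convergence without a rate. Martin and Girard~\cite{MG} make the method quantitative, and their Proposition~4 implies the theorem of~\cite{RS} with no upper bound on the weights. Their proof works with the sorted system and uses a case analysis to propagate a gap toward an extreme agent. For symmetric weights it gives the contraction factor $1-(8n^2)^{-\lfloor n/2\rfloor}$ over $\lfloor n/2\rfloor$ periods of connectivity.

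In discrete time, Nedi\'c et al.~\cite{NOOT} obtain a tight rate of order $n^{-2}$ for doubly stochastic averaging on jointly connected graphs. Dinitz et al.~\cite{DFGN} and Gilbert et al.~\cite{GMPS} analyze load balancing on graphs that are connected in every round. Their potential is the sum of all pairwise load differences. They bound its decrease by the load transferred, and compare that load with the differences along a path joining the extreme nodes.

The proof below uses this same potential, which is also an affine combination of the sorted sums of~\cite{HT}. Neither the potential nor its monotonicity is new. The contribution is to use its decrease twice over a time window: once to bound how far the agents travel, and once to bound how close tree neighbors come to each other. These two bounds control the diameter directly. The argument needs no change of coordinates, observability lemma, compactness, sorted dynamics or propagation of gaps.

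Section~\ref{pre} fixes the notation. Section~\ref{main} proves the theorem and then recovers the spectral rate and the switching corollary of~\cite{RS}. Section~\ref{ex} examines sharpness, and Section~\ref{conc} concludes.

\section{Preliminaries}\label{pre}
\subsection{Graph terminology}
Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$, $n\ge2$, with incidence matrix $D$ for some orientation. Each edge $ij$ carries a locally integrable weight $w_{ij}=w_{ji}=g_{ij}^2\ge0$ on $[0,\infty)$. We set $w_{ij}=0$ for all other pairs. The diagonal matrix of edge weights is $W(t)$, and the Laplacian is $L(t)=DW(t)D^\top$. For a spanning tree $\mathcal T$, the corresponding blocks of $D$ and $W$ are $D_{\mathcal T}$ and $W_{\mathcal T}$.

\subsection{Persistence and disagreement}
\begin{defn}
A spanning tree $\mathcal T$ is \emph{persistently exciting} (PE) with constants $T,\mu>0$ if
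\begin{equation}\label{pe}
\int_t^{t+T}w_{ij}(s)\,ds\ge\mu\qquad\text{for all }ij\in\mathcal T,\ t\ge0 .
\end{equation}
\end{defn}

\begin{note}
The classical condition on a matrix signal $g$ is $\mu_1I\preceq\int_t^{t+T}gg^\top\preceq\mu_2I$. Inequality~\eqref{pe} is its lower half for $g=W_{\mathcal T}^{1/2}$, and the proof in~\cite{RS} likewise applies the condition to the square roots of the weights. One could instead read the hypothesis of~\cite{RS} with $g=W_{\mathcal T}$. If the tree weights are bounded by $M$, that reading implies~\eqref{pe} with $\mu=\mu_1/M$. Without boundedness it does not imply consensus. Indeed, join two agents by a weight equal to $2^l$ on $[l,l+4^{-l}]$, $l=0,1,\dots$, and zero elsewhere. Then $1\le\int_t^{t+2}w^2\le3$ for all $t\ge 0$, but $\int_0^\infty w=2$, so the agents never approach a common value unless they start at one.
\end{note}

For $x\in\mathbb R^n$ define
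\[
d(x)=\max_ix_i-\min_ix_i,\qquad U(x)=\sum_{i<j}|x_i-x_j| .
\]
The $m$th gap between consecutive values of $x$ is counted $m(n-m)$ times in $U(x)$. Hence
\begin{equation}\label{equiv}
(n-1)\,d(x)\le U(x)\le\frac{n^2}{4}\,d(x).
\end{equation}
If $f$ is absolutely continuous, then so is $|f|$, and $|f|'=\sgn(f)f'$ almost everywhere, with $\sgn0=0$. This holds at the zeros of $f$ too: there $|f|$ has a minimum, so its derivative vanishes whenever it exists.

\section{Main Result}\label{main}
The agents $\dot x_i=u_i$ use the feedback $u=-kL(t)x$ with gain $k>0$. Solutions are locally absolutely continuous and satisfy, almost everywhere,
\begin{equation}\label{dyn}
\dot x_i=-k\sum_jw_{ij}(t)(x_i-x_j),\qquad i=1,\dots,n .
\end{equation}
By symmetry, the average $\bar x=\frac1n\sum_ix_i$ is constant. Vector-valued states are handled one coordinate at a time.

\begin{thm}\label{thm}
Let the weights be symmetric, nonnegative and locally integrable, and let some spanning tree $\mathcal T$ satisfy~\eqref{pe}. Put
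\[
q=1-\frac{8k\mu}{n^2(1+2k\mu)}\in(0,1).
\]
Then every solution of~\eqref{dyn} reaches consensus exponentially: for all $i$ and all $t\ge t_0\ge0$,
\begin{equation}\label{bound}
|x_i(t)-\bar x|\le d(x(t))\le\frac n2\,q^{\lfloor(t-t_0)/T\rfloor}\,d(x(t_0)).
\end{equation}
\end{thm}

\begin{proof}
Write $U(t)=U(x(t))$ and $F=2k\sum_{i<j}w_{ij}|x_i-x_j|$.

\emph{Step 1: the decrease of $U$ bounds the motion.} Almost everywhere,
\begin{equation}\label{key}
\sum_i|\dot x_i|\le F\le-\dot U .
\end{equation}
The first inequality is the triangle inequality in~\eqref{dyn}. For the second, put $r_i=\sum_l\sgn(x_i-x_l)$. If $x_i>x_j$, then $r_i-r_j\ge2$, because no index $l$ contributes negatively and $l=i,j$ contribute $1$ each. Therefore
\[
\dot U=\sum_ir_i\dot x_i=-k\sum_{i<j}w_{ij}(r_i-r_j)(x_i-x_j)\le-F .
\]

\emph{Step 2: the decrease of $U$ bounds the diameter.} Fix $J=[t,t+T]$ and let $\Delta=U(t)-U(t+T)$. During $J$, agent $i$ sweeps out the interval $I_i=x_i(J)$. By~\eqref{key}, the lengths of these intervals satisfy
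\[
\sum_i|I_i|\le\int_J\sum_i|\dot x_i|\le\Delta .
\]
For $ij\in\mathcal T$, let $K_{ij}$ be the closed segment between $x_i(s)$ and $x_j(s)$ at a time $s\in J$ when it is shortest. By~\eqref{pe} and~\eqref{key},
\[
2k\mu\sum_{ij\in\mathcal T}|K_{ij}|\le\int_JF\le\Delta .
\]
Each $K_{ij}$ meets both $I_i$ and $I_j$, and $\mathcal T$ is connected. So the union of all the $I_i$ and $K_{ij}$ is a single interval. It contains every $x_i(t)$, and thus
\[
\frac{4}{n^2}\,U(t)\le d(x(t))\le\Delta+\frac{\Delta}{2k\mu}.
\]
This says that $U(t+T)\le qU(t)$. Iterating, and using that $U$ is nonincreasing, gives $U(t)\le q^{\lfloor(t-t_0)/T\rfloor}U(t_0)$. Now~\eqref{bound} follows from~\eqref{equiv}, since $n^2/(4(n-1))\le n/2$ and $\bar x$ lies between the extreme states.
\end{proof}

The guaranteed exponential rate is therefore
\[
\boxed{\ \gamma=\frac1T\ln\frac1q\ \ge\ \frac{8k\mu}{n^2T(1+2k\mu)}\ }
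\]
The same rate applies to the edge states $x_i-x_j$, since each is at most $d(x)$ in absolute value.

The proof of the theorem is now complete. In the course of its own proof, \cite{RS} also derives a spectral rate from a two-sided excitation bound. We recover that rate next, so that none of its quantitative content is lost. The argument is the classical Cauchy--Schwarz estimate behind the output-injection lemma~\cite{SB}, applied directly to the node states.

\begin{prop}\label{spec}
Suppose that, for some $0<a\le b$,
\[
a\|v\|^2\le\int_t^{t+T}v^\top L(s)v\,ds\le b\|v\|^2
\]
for all $v\perp\one$ and $t\ge0$. Then $V=\|x-\bar x\one\|^2$ is nonincreasing, and
\[
V(t+T)\le(1-c)V(t),\qquad c=\frac{2ka}{(1+k\sqrt{n-1}\,b)^2}.
\]
\end{prop}

\begin{proof}
We may assume $\bar x=0$. Let $J=[t,t+T]$ and $E^2=\int_Jx^\top Lx$. Since $\dot V=-2kx^\top Lx\le0$, we have $V(t)-V(t+T)=2kE^2$. For $s\in J$ and a unit vector $v\perp\one$, Cauchy--Schwarz gives
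\[
|v^\top(x(s)-x(t))|\le k\int_J|v^\top Lx|\le k\sqrt b\,E .
\]
So $\|x(s)-x(t)\|\le k\sqrt b\,E$. Also $\int_J\|L\|\le\int_J\tr L\le(n-1)b$. Writing $x(t)=x(s)+(x(t)-x(s))$ and applying Minkowski's inequality,
\begin{align*}
\sqrt{aV(t)}&\le\Big(\int_J\|L(s)^{1/2}x(t)\|^2ds\Big)^{1/2}\\
&\le E+\sqrt{(n-1)b}\;k\sqrt b\,E .
\end{align*}
Hence $2kE^2\ge cV(t)$.
\end{proof}

\begin{note}
In~\cite{RS} one writes $D=D_{\mathcal T}R$ and uses $\mu_1I\preceq\int_t^{t+T}RWR^\top\preceq\mu_2I$. The diagonal matrix $\Lambda$ there lists the eigenvalues of $D_{\mathcal T}^\top D_{\mathcal T}$, which are those of $D_{\mathcal T}D_{\mathcal T}^\top$ on $\one^\perp$. As $L=D_{\mathcal T}RWR^\top D_{\mathcal T}^\top$, Proposition~\ref{spec} applies with $a=\lambda_{\min}(\Lambda)\mu_1$ and $b=\|\Lambda\|\mu_2$. The resulting rate $\frac1{2T}\ln\frac1{1-c}$ for $\|x-\bar x\one\|$ is exactly the one stated in~\cite{RS}.
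\end{note}

Proposition~\ref{spec} does not imply Theorem~\ref{thm}, because a finite $b$ need not exist. When both apply, neither rate is always the larger. The spectral rate is better for small gains on a large star with equal constant weights. However, it tends to zero as $k\to\infty$, whereas $\gamma$ increases with $k$.

Step~2 involves a single window and never uses its length. The tree and the window may therefore change with time.

\begin{cor}
Let $0=t_0<t_1<\cdots$ tend to infinity. Suppose that for each $l$ there is a spanning tree, possibly depending on $l$, whose edges satisfy $\int_{t_l}^{t_{l+1}}w_{ij}\ge\mu>0$. Then $d(x(t))\le\frac n2q^l\,d(x(0))$ for $t\ge t_l$. Consensus is reached, and it is exponential if the lengths $t_{l+1}-t_l$ are bounded.
\end{cor}

\begin{proof}
Step~2 with $J=[t_l,t_{l+1}]$ gives $U(t_{l+1})\le qU(t_l)$. Conclude as before.
\end{proof}

In particular, consider a switched network with dwell time at least $\tau>0$ and nonzero weights at least $\eta>0$. If the $t_l$ are switching times and the union of the graphs on each $[t_l,t_{l+1})$ is connected, the corollary applies with $\mu=\eta\tau$. This gives the switching corollary of~\cite{RS}, with its implicit lower bounds on weights and dwell times made explicit.

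\section{Example}\label{ex}
We test the rate on a path with $n$ nodes and $T$-periodic weights. The odd-numbered edges have weight $2\mu/T$ in the first half of each period, and the even-numbered edges have that weight in the second half. All weights are zero otherwise. Then~\eqref{pe} holds with equality.

Let $L_1,L_2$ be the unweighted Laplacians of these two matchings. Their eigenvalues lie in $\{0,2\}$, so
\[
e^{-k\mu L_j/2}=I-A_j,\qquad A_j=\tfrac12(1-e^{-k\mu})L_j,
\]
and $0\preceq A_j\prec I$. The period map $(I-A_2)^2(I-A_1)^2$ is conjugate, through $I-A_1$, to $N^\top N$, where $N=(I-A_2)(I-A_1)$. All these matrices preserve $\one^\perp$. The period map therefore has an eigenvector in $\one^\perp$ with eigenvalue $\rho=\|N|_{\one^\perp}\|^2$.

The path Laplacian $L_1+L_2$ has a unit eigenvector $v\perp\one$ with eigenvalue $2-2\cos(\pi/n)\le\pi^2/n^2$. Put $\sigma=v^\top(A_1+A_2)v$. Since $A_j^2\preceq A_j$, we have $|(A_2v)^\top A_1v|\le\sigma/2$, and so $v^\top Nv\ge1-3\sigma/2$. Consequently
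\[
\rho\ge(v^\top Nv)^2\ge2v^\top Nv-1\ge1-3\sigma .
\]
As $1-q\ge\frac{8}{3n^2}\min(1,k\mu)$, it follows that
\[
1-\rho\le\frac{3\pi^2}{2n^2}\min(1,k\mu)\le6(1-q).
\]
The solution starting at the eigenvector of the period map satisfies $d(x(lT))=\rho^l\,d(x(0))$. Thus, for every $n$, $k$ and $\mu$, no estimate valid for all networks satisfying~\eqref{pe} can improve $1-q$ by more than a factor of six.

For $n\ge4$ we also have $\rho\ge1-3\pi^2/(2n^2)>0$ for every $k$. On this network the true rate stays bounded as the gain grows, which is the kind of saturation seen in the simulations of~\cite{RS}.

\section{Concluding Remarks}\label{conc}
On an undirected graph with a persistently exciting spanning tree, exponential consensus follows from the differential inequality~\eqref{key} and from the fact that a connected subset of the line is an interval. The proof uses only the lower excitation bound and gives the worst-case rate up to a constant factor in the decrease per window. Symmetry of the weights is used in Step~1, and the argument as given does not cover general directed graphs.

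\end{document}
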